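# Empirical Bayes linear regression with heavy-tailed priors: Moment determinacy and sharp sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear model with $n$ observations and $p$ coefficients drawn independently from an unknown prior. Fan, Shen, Wang and Wu showed that a sub-Gaussian prior can be learned exactly when $n\ge p^{1-o(1)}$. We determine how this threshold depends on the tails of the prior, under an i.i.d. Gaussian design.

The threshold $p^{1-o(1)}$ holds precisely for the tail classes whose members are determined by their moments. It then jumps to $p/\log p$, and stays there down to finite variance. With only a moment of order $\alpha<2$, it is $p(\log\log p)^{1-\alpha/2}/(\log p)^{\alpha/2}$. With no assumption, a linear sample is necessary and sufficient.

For every moment class we find the minimax rate, which is attained by a single polynomial-time estimator. At $n\sim cp/\log p$ we find the exact frequency up to which the characteristic function can be learned.

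## 1 Introduction

In the Gaussian sequence model $y_i=\theta_i+\varepsilon_i$, with $\theta_i$ drawn i.i.d. from $g$, learning the prior requires no assumption on its tails. Fourier deconvolution is consistent for every $g$, because a large $\theta_i$ affects only one observation.

The situation changes in the linear model
$$y=X\beta+\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{\rm iid}{\sim}g,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where a large coefficient affects every observation. Fan, Shen, Wang and Wu [FSWW26] developed a method of moments for (1). For sub-Gaussian priors and many designs, they proved that the sample complexity of learning $g$ is $p^{1-o(1)}$.

Many priors used for regression coefficients, including the Student, Cauchy and horseshoe priors, have few moments or none. Others have all their moments but are not determined by them. This suggests the following question:

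> *Is sublinear sample complexity a feature of the linear model, or of the moment problem? What does it become as the tails of the prior get heavier?*

We answer it for the design $X_{ij}\overset{\rm iid}{\sim}N(0,1/p)$, with $n\le p$ and $\sigma>0$ fixed. The answer is summarized below. The first four rows concern uniform consistency, and the last concerns consistency at each fixed prior.

| Assumption on the prior | Necessary and sufficient sample size |
|---|---|
| $\mathbb E e^{w(\lvert\beta_1\rvert)}\le2$, with $\int_1^\infty w(x)x^{-2}dx=\infty$ | $n\ge p^{1-o(1)}$ |
| $\mathbb E e^{w(\lvert\beta_1\rvert)}\le2$, with $\int_1^\infty w(x)x^{-2}dx<\infty$ | $n\gg p/\log p$ |
| $\mathbb E\lvert\beta_1\rvert^\alpha\le1$, with $\alpha\ge2$ | $n\gg p/\log p$ |
| $\mathbb E\lvert\beta_1\rvert^\alpha\le1$, with $0<\alpha<2$ | $n\gg p(\log\log p)^{1-\alpha/2}/(\log p)^{\alpha/2}$ |
| none | $\liminf n/p>0$ |

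Our contributions are the following.

1. We give a polynomial-time estimator that uses neither $\sigma$ nor any tail parameter. It attains the minimax rate over every moment class (Theorems 1 and 8).
2. We prove the dichotomy in the first two rows (Theorem 6). For example, the weight $w(x)=x$ gives $p^{1-o(1)}$, while $w(x)=x^{0.99}$ gives $p/\log p$. At the second threshold we find a transition with a sharp constant (Theorem 7).
3. We show that a linear sample is necessary for consistency at every prior (Theorem 9).

The main difficulty is the lower bound for $\alpha<2$. It requires showing that very sparse, discrete coefficients hide the rest of the prior as well as Gaussian noise would, up to an error $o(1/p)$.

### 1.1 Related work

**EB for linear models.** The closest work is [FSWW26]. From its lower bound we borrow coordinatewise replacement and the use of a Gaussian component of the prior as noise. Likelihood-based and Bayesian methods have been analyzed for compactly supported priors [MSS23, FGSW23, SW26], and for parametric priors with all moments [LD26]. To our knowledge, no earlier result learns a general heavy-tailed prior when $n=o(p)$.

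**Deconvolution.** The kernel estimator and the oscillating perturbations used below are classical [CH88, Fan91]. In the sequence model, the Wasserstein rate under moment assumptions is $(\log n)^{-1/2}$ [DM13]. Consistency under unbounded noise scales was studied in [DM08]. The analytic facts behind Theorem 6 are those of Carleman and Ingham; see [Koo88].

**Compressed sensing.** Our estimator combines basis pursuit with debiasing [ZZ14, JM14]. Donoho, Johnstone, Maleki and Montanari [DJMM11] computed the minimax error of the Lasso over $\ell_\alpha$ balls, and interpreted undersampling as added noise. The noise level in (3) has the same form. Lemma 14 is a one-sided, high-probability version of the fixed-point relation for Gaussian linear models [RP19, BMDK20]. Those works concern estimation of $\beta$ when $n\asymp p$.

### 1.2 Notations

The loss is the bounded-Lipschitz distance
$$d(g,g')=\sup\Big\{\int f\,d(g-g'):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
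The minimax risk $R(\mathcal G)=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\,d(\hat g,g)$ is nonincreasing in $n$. We write $P_g$ for the law of $(X,y)$, $x_j$ for the columns of $X$, and $m_k(g)$ for the moments of $g$.

A *tail weight* is a continuous function $w$ on $[0,\infty)$ with $w(0)=0$ that is $C^1$ on $(0,\infty)$, and for which $xw'(x)$ is nonnegative, nondecreasing and unbounded. Put
$$\mathcal M_\alpha=\Big\{g:\int|b|^\alpha dg\le1\Big\},\qquad \mathcal T_w=\Big\{g:\int e^{w(|b|)}dg\le2\Big\},\qquad \mathcal I(w)=\int_1^\infty\frac{w(x)}{x^2}dx .$$

For a signed measure $\mu$ on $\mathbb R$, let $\|\mu\|_1$ be its total variation norm and $\phi_\mu(t)=\int e^{itb}\mu(db)$. For a vector $x$, let $\mu_{[x]}$ be the image of $\mu$ under $b\mapsto bx$. The Hermite polynomials are $H_k(x;\lambda)=\mathbb E(x+i\sqrt\lambda G)^k$, with $G\sim N(0,1)$.

We fix the probability density $K(x)\propto(\sin(x/4)/x)^4$. Then $\phi_K$ vanishes outside $(-1,1)$, and $\kappa=\int|x|K(x)dx$ is finite. Let $K_T(x)=TK(Tx)$.

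Limits are taken as $p\to\infty$, and $p$ is always assumed large enough. Implicit constants may depend on $\sigma,\alpha,w$.

### 1.3 Organization

Section 2 presents the estimator and its guarantees, and Section 3 gives the lower bounds. Section 4 discusses their scope. The proofs are in Sections 5 and 6.

## 2 Debiased deconvolution for EB linear regression

### 2.1 Construction of the estimator

Let $m=\lfloor n/C_1\rfloor$, where $C_1\ge2$ is the universal constant in Lemma 11. Take two disjoint groups of $m$ observations, $(X^{(1)},y^{(1)})$ and $(X^{(2)},y^{(2)})$.

**Step 1: Removing the large coefficients.** Solve the linear program
$$\tilde\beta\in\arg\min\{\|b\|_1:X^{(1)}b=y^{(1)}\}.$$

**Step 2: Debiasing.** With $r=y^{(2)}-X^{(2)}\tilde\beta$, set
$$z=\tilde\beta+\frac pm X^{(2)\top}r,\qquad \hat\tau^2=\frac{p\|r\|^2}{m^2},\qquad \hat\phi(t)=e^{t^2\hat\tau^2/2}\,\frac1p\sum_{j=1}^pe^{itz_j}.\tag{2}$$

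**Step 3: Fourier inversion.** Let $T=\min\{\sqrt{\log p}/(2\hat\tau),\ \log p\}$ and
$$\hat f(x)=\frac1{2\pi}\int e^{-itx}\phi_K(t/T)\hat\phi(t)\,dt .$$
The estimator $\hat g$ has density proportional to the positive part of $\hat f$ on $I=[-p^{1/4},p^{1/4}]$. If that positive part vanishes, $\hat g$ is arbitrary.

The *zero-pilot version* of (2) takes $\tilde\beta=0$ and uses all $m=n$ observations in Step 2.

### 2.2 Statistical guarantees

Our first bound holds for every prior. Only the second moment below a quantile contributes to the effective noise.

**Theorem 1.** *There are universal $c_0,C>0$ such that the following holds for $\sqrt p\le n\le p$. Let $g$ be any prior, and let $a\in(0,\infty]$ satisfy*
$$g(|b|>a)\le\frac{c_0\,n}{p\log(ep/n)}.$$
*Then*
$$\mathbb E\,d(\hat g,g)\le C\left[\sqrt{\frac p{n\log p}\Big(\sigma^2+\int_{|b|\le a}b^2dg\Big)}+\frac1{\log p}+g\big(|b|>p^{1/4}/2\big)\right].$$

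Define the effective noise level
$$\tau_\alpha=\begin{cases}(p/n)^{1/2},&\alpha\ge2,\\ (p/n)^{1/\alpha}\,(\log(ep/n))^{1/\alpha-1/2},&0<\alpha<2.\end{cases}\tag{3}$$

**Corollary 2.** *The risk of $\hat g$ is $O(\tau_\alpha/\sqrt{\log p})$ uniformly over $\mathcal M_\alpha$, and $O(\tau_2/\sqrt{\log p})$ uniformly over $\mathcal T_w$. If $\liminf n/p>0$, then $\hat g$ is consistent for every prior.*

For example, Theorem 1 shows that a Cauchy prior is learned once $n\gg p\sqrt{\log\log p/\log p}$. The zero-pilot version gives two further guarantees.

**Proposition 3.**

1. *If $n\log p/p\to c\in(0,\infty)$ and $t^2(\sigma^2+m_2(g))<c$, then the zero-pilot $\hat\phi(t)$ converges to $\phi_g(t)$ in probability.*
2. *If $\mathcal I(w)=\infty$ and $n\ge p^{1-o(1)}$, then $R(\mathcal T_w)\to0$.*

## 3 Lower bounds and sharp sample complexity

When $\mathcal I(w)$ is finite, the class $\mathcal T_w$ contains band-limited densities. This is a classical fact, and we include its short proof.

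**Lemma 4.** *If $\mathcal I(w)<\infty$, there is a probability density $h$ such that $\int e^{w(|b|)}h(b)\,db<\infty$ and $\phi_h$ has compact support.*

For $\mathcal T_w$, rescale $h$ so that $\int(e^{w(|b|)}-1)h\le1/2$. For $\mathcal M_\alpha$, take $w(x)=\sqrt x$ and rescale so that $\int|b|^\alpha h\le2^{-\alpha-2}$. Choose $B\ge1$ such that $\phi_h=0$ outside $(-B,B)$. For $\omega\ge2B$, put
$$h_\vartheta(b)=h(b)\big(1+\cos(\omega b+\vartheta)\big).$$
Its characteristic function is
$$\phi_h(t)+\tfrac12e^{i\vartheta}\phi_h(t+\omega)+\tfrac12e^{-i\vartheta}\phi_h(t-\omega),$$
and the three terms have disjoint supports. Hence each $h_\vartheta$ is a probability density in the class. The difference $\mu=h_0-h_\pi$ satisfies
$$\phi_\mu=0\text{ on }[-\omega/2,\omega/2],\qquad \phi_\mu(\omega)=1,\qquad d(h_0,h_\pi)\ge1/\omega.\tag{4}$$
The last inequality uses the test function $\cos(\omega b)/\omega$.

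These priors show that our upper bounds cannot hold for all the designs in [FSWW26]. In the block design of that paper, each response involves the sum of $k=p/n$ coefficients, so the data depend only on $g^{*k}$. Disjointness of the supports gives $h_0^{*k}=h_{2\pi/k}^{*k}$, in the spirit of the examples in [Fel71, XV.2]. For that design the prior is not identifiable, even when $n=p/2$.

The same priors give a lower bound for every design.

**Proposition 5.** *Let $\mathcal G$ be $\mathcal M_\alpha$, or $\mathcal T_w$ with $\mathcal I(w)<\infty$. For any deterministic design with $\max_j\|x_j\|\le\ell$, the minimax risk over $\mathcal G$ is at least a constant times $1\wedge\sigma/(\ell\sqrt{\log p})$. For the Gaussian design,*
$$R(\mathcal G)\gtrsim1\wedge\sqrt{\frac p{n\log p}}.$$

Consequently, no tail weight has a sample complexity strictly between $p^{1-o(1)}$ and $p/\log p$.

**Theorem 6 (Dichotomy).** *Let $w$ be a tail weight.*

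1. *If $\mathcal I(w)=\infty$, then $R(\mathcal T_w)\to0$ if and only if $n\ge p^{1-o(1)}$.*
2. *If $\mathcal I(w)<\infty$, then $R(\mathcal T_w)\asymp1\wedge\sqrt{p/(n\log p)}$.*

At the second threshold, the data reveal a bounded band of frequencies.

**Theorem 7 (Critical window).** *Suppose $n\log p/p\to c\in(0,\infty)$, and fix $t,v>0$.*

1. *If $t^2(\sigma^2+v)<c$, one estimator of $\phi_g(t)$ is consistent for every $g$ with $m_2(g)\le v$.*
2. *If $t^2(\sigma^2+v)>c$, there are two fixed priors with second moment at most $v$ such that $\phi_g(t)\ne\phi_{g'}(t)$ and $\mathrm{TV}(P_g,P_{g'})\to0$.*

Our main result is that Corollary 2 is sharp for every $\alpha$, including the logarithm in (3).

**Theorem 8 (Minimax rate).** *For every $\alpha>0$, uniformly over $1\le n\le p$,*
$$R(\mathcal M_\alpha)\asymp1\wedge\frac{\tau_\alpha}{\sqrt{\log p}}.$$

To see the difficulty, suppose we add a large Gaussian variable to about $2n$ coefficients. This creates Gaussian noise in every direction of $\mathbb R^n$, but it only yields the noise level $(p/n)^{1/\alpha}$.

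To reach (3), the largest coefficients must number only about $n/\log(p/n)$. Their columns then span a small subspace, so the required noise must come from uncertainty about their locations. We prove that this uncertainty smooths the data along a random line, with error $p^{-1/4+o(1)}$. We then take a sixfold convolution to reduce the error to $o(1/p)$.

Finally, we remove all assumptions on the prior.

**Theorem 9 (Universal consistency).** *Given a sequence $n=n(p)\le p$, an estimator consistent for every prior exists if and only if $\liminf n/p>0$.*

## 4 Discussion

**The role of moments.** The threshold $p^{1-o(1)}$ comes from moment determinacy. Sublinear sample complexity is more robust, and holds under any positive moment. Between finite variance and the condition $\mathcal I(w)=\infty$, stronger tail assumptions improve the minimax risk only by a constant.

**Other designs.** Proposition 5 holds for every design. The upper bounds and the remaining lower bounds are proved only for the i.i.d. Gaussian design. The block design shows that an extension needs a condition beyond those of [FSWW26], even when all moments are finite. We do not know the right condition.

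## 5 Proofs of upper bounds

### 5.1 Reduction to a sequence model

Let $g_p$ be the empirical distribution of $\beta_1,\dots,\beta_p$.

**Lemma 10.** *Condition on $(\beta,\tilde\beta)$, let $m\ge3$, and put $u=\beta-\tilde\beta$ and $v=\sigma^2+\|u\|^2/p$. Then*
$$\hat\tau^2=\chi pv/m,\qquad z=\beta+\hat\tau W+\zeta u,\qquad|\zeta|\le|\chi-1|+\sqrt{\chi/m}\,|G| .$$
*Here $m\chi\sim\chi^2_m$, while $W\sim N(0,I_p)$ and $G\sim N(0,1)$ are independent of $r$. Moreover, for all $t$,*
$$\mathbb E\big[\,|\hat\phi(t)-\phi_{g_p}(t)|\ \big|\ r\big]\le p^{-1/2}e^{t^2\hat\tau^2/2}\big(1+|t|\hat\tau Q\big),\tag{5}$$
*where $Q$ is a function of $r$ with $\mathbb EQ\le4$.*

*Proof.* We have $r\sim N(0,vI_m)$. Set $\chi=\|r\|^2/(mv)$. Gaussian conditioning, applied to each row, gives
$$\frac pmX^{(2)\top}r\ \Big|\ r\ \sim\ N\Big(\chi u,\ \hat\tau^2\Big(I_p-\frac{uu^\top}{pv}\Big)\Big).$$
For $u\ne0$, the square root of the inner matrix is $I_p-c\,uu^\top/\|u\|^2$, with $0\le c\le\|u\|/\sqrt{pv}$. The representation follows with $G=\langle u,W\rangle/\|u\|$ and $\zeta=\chi-1-\hat\tau cG/\|u\|$. The case $u=0$ is immediate.

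Given $r$, the variables $e^{it(\beta_j+\hat\tau W_j)}$ are independent, have modulus one, and have means $e^{it\beta_j-t^2\hat\tau^2/2}$. The term $\zeta u$ changes their average by at most $|t\zeta|\sqrt v$, and $\sqrt v=\hat\tau\sqrt{m/(p\chi)}$. This proves (5) with $Q=1+\sqrt{m/\chi}\,|\chi-1|$. Finally, $\mathbb E[m(\chi-1)^2/\chi]=2m/(m-2)\le6$. ∎

### 5.2 Proofs of Theorem 1 and Corollary 2

We use the instance optimality of basis pursuit, due to Wojtaszczyk [Woj10]; see [FR13, Theorem 11.23].

**Lemma 11.** *There are universal constants $C_1\ge2$ and $c,C>0$ with the following property. Let $A$ be $m\times p$ with i.i.d. $N(0,1/m)$ entries. Suppose $p\ge C_1m$ and $s\le cm/\log(ep/m)$. For each fixed $\beta$, with probability at least $1-5e^{-cm}$, the following holds for every $e\in\mathbb R^m$: the solution $\tilde\beta$ of $Ab=A\beta+e$ with least $\ell_1$ norm satisfies*
$$\|\tilde\beta-\beta\|\le C\Big(\min_{\|b\|_0\le s}\|\beta-b\|+\|e\|\Big).$$

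*Proof of Theorem 1.* Let $f_p=g_p*K_T$. For $|t|\le T$ we have $e^{t^2\hat\tau^2/2}\le p^{1/8}$. By (5) and Fourier inversion,
$$\mathbb E\int_I|\hat f-f_p|\lesssim p^{1/4}\cdot p^{-3/8}(\log p)^{3/2}\lesssim\frac1{\log p}.$$
Taking the positive part and normalizing gives
$$\|\hat g-f_p\|_1\le2\int_I|\hat f-f_p|+2\int_{I^c}f_p .$$
Since $K$ has a finite first moment,
$$\int_{I^c}f_p+d(f_p,g_p)\lesssim g_p(|b|>p^{1/4}/2)+(1\wedge T^{-1}).$$

Let $F_p,F$ be the distribution functions of $g_p,g$. Clipping the argument of a test function to $I$ gives
$$d(g_p,g)\le\int_I|F_p-F|+2(g_p+g)(I^c),$$
and the integral has mean at most $p^{-1/4}$. Also $\mathbb E[\hat\tau\mid\beta,\tilde\beta]\le\sqrt{pv/m}$. Combining these bounds,
$$\mathbb E\,d(\hat g,g)\lesssim\mathbb E\Big[1\wedge\sqrt{\frac{pv}{m\log p}}\Big]+\frac1{\log p}+g(|b|>p^{1/4}/2).\tag{6}$$

Take the largest integer $s$ allowed by Lemma 11, and choose $c_0$ so that $p\,g(|b|>a)\le s/2$. With probability at least $1-e^{-s/6}$, at most $s$ coefficients exceed $a$ in modulus. Apply Lemma 11 to $A=\sqrt{p/m}\,X^{(1)}$. Outside an event of probability $O(1/\log p)$, we get
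$$v\lesssim\sigma^2+\frac1p\sum_j\beta_j^2\mathbf 1\{|\beta_j|\le a\}+\frac{\|\varepsilon^{(1)}\|^2}m .$$
Substitute this in (6) and apply Jensen's inequality. All constants used are universal. ∎

*Proof of Corollary 2.* The rates are trivial if $n<\sqrt p$. For $\mathcal T_w$, and for $\mathcal M_\alpha$ with $\alpha\ge2$, the second moment is bounded, so take $a=\infty$. For $\alpha<2$, take $a^\alpha=p\log(ep/n)/(c_0n)$ and use $\int_{|b|\le a}b^2dg\le a^{2-\alpha}$. In each case Markov's inequality controls the tail term. If $\liminf n/p>0$ and $g$ is fixed, then $a$ can be fixed, and all three terms vanish. ∎

### 5.3 Proof of Proposition 3

**Part 1.** By Lemma 10 and the law of large numbers, $t^2\hat\tau^2/\log p$ converges in probability to $t^2(\sigma^2+m_2(g))/c<1$. Hence the right side of (5) tends to zero in probability. Also $\phi_{g_p}(t)\to\phi_g(t)$.

**Part 2.** For $k\ge1$, let $b_k=\min\{x\ge1:xw'(x)\ge k\}$. For $x\ge1$, exactly $\lfloor xw'(x)\rfloor$ of these numbers are at most $x$. By Tonelli's theorem,
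$$\sum_k\frac1{b_k}=\int_1^\infty\frac{\lfloor xw'(x)\rfloor}{x^2}dx<\infty\quad\Longleftrightarrow\quad\mathcal I(w)<\infty.\tag{7}$$
For $x\ge b_k$ we have $w(x)\ge k\log(x/b_k)$. Thus $x^k\le b_k^ke^{w(x)}$ for all $x\ge0$, and $m_{2k}(g)\le2b_{2k}^{2k}$ on $\mathcal T_w$. Since $\mathcal I(w)=\infty$ and $b_k$ is nondecreasing, (7) gives $\sum_km_{2k}(g)^{-1/(2k)}=\infty$. By Carleman's theorem, moments separate the points of $\mathcal T_w$.

The class is weakly compact, and every moment is continuous on it. So for each $\epsilon>0$ there are $L$ and $\eta>0$ such that two members whose first $L$ moments agree within $\eta$ are at distance at most $\epsilon$. By minimum-distance estimation, it suffices to estimate each fixed moment uniformly consistently.

Use the zero-pilot statistic $\hat m_k=p^{-1}\sum_jH_k(z_j;\hat\tau^2)$. Uniformly over the class, Lemma 10 gives
$$z=(1+\zeta)\beta+\hat\tau W,\qquad\zeta=O_P(n^{-1/2}),\qquad\hat\tau^2=O_P(p/n).$$
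If $\zeta$ is replaced by zero, the summands are independent given $(\beta,r)$. Their means are $\beta_j^k$, and their variances are at most $C_k(\beta_j^{2k}+\hat\tau^{2k})$. When $|\zeta|\le1$, this replacement changes $\hat m_k$ by at most
$$C_k|\zeta|\,\frac1p\sum_j\big(|\beta_j|+\hat\tau|W_j|+\hat\tau\big)^k .$$
Hence $\hat m_k-m_k(g)=O_P((p/n)^{k/2}n^{-1/2})=o_P(1)$, uniformly over the class. ∎

## 6 Proofs of lower bounds

We use Le Cam's bound $R(\mathcal G)\ge\frac12d(g,g')(1-\mathrm{TV}(P_g,P_{g'}))$ for $g,g'\in\mathcal G$.

Fix $X$, let $\mu=g-g'$, and let the noise have any law $\mathsf Q$. Replace the coefficients one at a time, as in [FSWW26]. Since convolution with a probability measure contracts $\|\cdot\|_1$, the two laws of $y$ differ in this norm by at most
$$\sum_{j=1}^p\|\mu_{[x_j]}*\mathsf Q\|_1.\tag{8}$$
For $\mathsf Q=N(0,\sigma^2I_n)$, the $j$th term equals $\|\mu*N(0,\sigma^2/\|x_j\|^2)\|_1$.

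We also need a form of Bohr's inequality.

**Lemma 12.** *Suppose $\phi_\nu=0$ on $[-T,T]$. For every unit vector $\theta$ and every $F\in W^{1,1}(\mathbb R^n)$,*
$$\|\nu_{[\theta]}*F\|_1\le\frac\kappa T\,\|\nu_{[\theta]}*\partial_\theta F\|_1 .$$

*Proof.* Let $G=\nu_{[\theta]}*F$. Since $\nu*K_T=0$, we have $G=\int(G-G(\cdot-b\theta))K_T(b)\,db$. Now use $\|G-G(\cdot-b\theta)\|_1\le|b|\,\|\partial_\theta G\|_1$. ∎

### 6.1 Proofs of Lemma 4 and Proposition 5

By (7), the function
$$f(x)=\prod_k\frac{\sin(x/b_k)}{x/b_k}$$
is the characteristic function of a bounded sum of independent uniform variables. For $|x|\ge1$,
$$|f(x)|\le\prod_{b_k\le|x|}\frac{b_k}{|x|}=\exp\Big(-\int_1^{|x|}\frac{\lfloor uw'(u)\rfloor}u\,du\Big)\le|x|\,e^{w(1)-w(|x|)}.$$
As $e^{-w}$ decays faster than every power, $h\propto f^2$ proves Lemma 4.

Now let $\mu$ be as in (4). The $k$th derivative of the $N(0,\tau^2)$ density has $L^1$ norm at most $\sqrt{k!}\,\tau^{-k}$. Applying Lemma 12 $k$ times gives
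$$\|\mu*N(0,\tau^2)\|_1\le2\Big(\frac{2\kappa\sqrt k}{\omega\tau}\Big)^k\le Ce^{-c\omega^2\tau^2},\tag{9}$$
where we chose $k=\lfloor(\omega\tau/(2e\kappa))^2\rfloor$.

So (8) is at most $Cp\,e^{-c\omega^2\sigma^2/\ell^2}$. Take $\omega=\max\{2B,\ C'\ell\sqrt{\log p}/\sigma\}$ with $C'$ large, and use (4). This proves the bound for deterministic designs.

For the Gaussian design, monotonicity lets us assume $n\ge\sqrt p$. Then $\max_j\|x_j\|^2\le2n/p$ with probability tending to one, and the same argument applies. ∎

### 6.2 Proofs of Theorems 6 and 9

*Proof of Theorem 6.* Part 2 follows from Corollary 2 and Proposition 5. Sufficiency in part 1 is Proposition 3.

Necessity follows by the moment-matching argument of [FSWW26]. Suppose $n\le p^{1-\epsilon}$ along a subsequence. Take two distinct priors sharing $L\ge2/\epsilon$ moments, supported close enough to zero that both lie in $\mathcal T_w$. Taylor expansion of the Gaussian density bounds the $j$th term of (8) by $C_L\|x_j\|^{L+1}$. The mean of the sum is $O(p(n/p)^{(L+1)/2})=o(1)$. ∎

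*Proof of Theorem 9.* Sufficiency is in Corollary 2. If $\liminf n/p=0$, choose increasing $p_i\ge4^i$ with $n(p_i)\le2^{-i-5}p_i$. Put
$$\rho=\tfrac34\delta_0+\sum_{i\ge1}2^{-i-2}N(0,p_i^2).$$
Take $\omega=2B$. The priors $h_0*\rho$ and $h_\pi*\rho$ are distinct, by (4) and $\phi_\rho\ge3/4$.

At $p=p_i$, reveal the set $A$ of coordinates whose $\rho$-component comes from the $i$th Gaussian. With probability tending to one,

- $|A|\ge2^{-i-3}p\ge4n$;
- $X_AX_A^\top\succeq|A|I_n/(16p)$, by the standard bound on the least singular value of a Gaussian matrix;
- $\max_j\|x_j\|\le2$.

On this event the $\rho$-components contribute noise with a convolution factor $N(0,pI_n)$. By (8) and (9), the conditional total variation distance is at most $Cpe^{-cp}$. So no estimator is consistent at both priors. ∎

### 6.3 Proof of Theorem 7

Part 1 is Proposition 3. For part 2, choose $T\in(0,t)$ and $v'\in(0,v)$ with $T^2(\sigma^2+v')>c$.

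Let $f_0(b)\propto(1+b^2)^{-2}$ be a probability density. Let $\mu$ be a real Schwartz function whose Fourier transform has compact support outside $[-T,T]$ and is nonzero at $t$. Scale it so that $|\mu|\le f_0/2$. For $s\in[0,1]$, define
$$\Pi_s=(1-\eta)\delta_0+\eta(f_0+s\mu),\qquad g_s=\Pi_s*N(0,v').$$
For a small fixed $\eta>0$, we have $m_2(g_s)\le v$ and $\phi_{g_0}(t)\ne\phi_{g_1}(t)$.

Given $X$, the data are equivalent to
$$Y=(v'XX^\top+\sigma^2I_n)^{-1/2}y=\sum_j\gamma_ja_j+Z,$$
where $\gamma_j\overset{\rm iid}\sim\Pi_s$, $Z\sim N(0,I_n)$, and the $a_j$ are the transformed columns. Since $\log p\ll n\ll p$, with probability tending to one
$$\max_j\|a_j\|^2\le\ell:=\frac{(1+o(1))\,n}{p(\sigma^2+v')}.$$
Work on this event and put $k=\lfloor T^2/\ell\rfloor$. Then $k/\log p$ converges to a constant greater than one.

Let $u$ be the Schwartz function with $(-1)^ku^{(k)}=\mu$, so that $\phi_u(x)=\phi_\mu(x)/(ix)^k$. Then $\int u=0$, and Plancherel's identity gives
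$$\int u^2/f_0\lesssim\|\phi_u-\phi_u''\|_2^2\lesssim k^4T^{-2k}.$$
Set $\psi=u/(f_0+s\mu)$ away from zero, and $\psi(0)=0$. For $|F|\le1$, integration by parts in $b$ and differentiation of the Gaussian density give
$$\begin{aligned}\frac d{ds}\mathbb E_sF(Y)&=\eta\sum_j\int u(b)\,\partial_b^k\,\mathbb E_s[F(Y)\mid\gamma_j=b]\,db\\&=\mathbb E_s\Big[F(Y)\sum_j\psi(\gamma_j)H_k\big(a_j^\top Z;\|a_j\|^2\big)\Big].\end{aligned}$$

The variables $\psi(\gamma_j)$ are independent, centered and independent of $Z$, so the summands are orthogonal. Also $\mathbb EH_k(a_j^\top Z;\|a_j\|^2)^2=k!\,\|a_j\|^{2k}$. By Cauchy–Schwarz,
$$\Big(\frac d{ds}\mathbb E_sF(Y)\Big)^2\lesssim p\,k^4\,k!\,(\ell/T^2)^k\lesssim p\,k^5e^{-k}\to0 .$$
Integrating over $s$ proves the claim. ∎

### 6.4 Proof of Theorem 8

Write $\delta=n/p$. By Corollary 2 and Proposition 5, it remains to prove the lower bound when
$$\alpha<2,\qquad 1/\log p\le\delta\le\delta_*,$$
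where $\delta_*=\delta_*(\alpha,\sigma)>0$ may be taken as small as needed.

#### 6.4.1 A multiscale nuisance component

Put $\sigma_0=\sigma/\sqrt6$ and $N=\lfloor(p-1)/6\rfloor\ge p/7$. Define
$$\eta=\frac{400\,\delta}{\log(1/\delta)},\qquad a_0=c_1\eta^{-1/\alpha},\qquad J=\lceil\log_2a_0\rceil .$$
For $a\in[a_0/\sqrt2,a_0]$, let $\rho$ put mass $\eta$ on each *level* $a2^{-l}$, $0\le l\le J$, and its remaining mass at zero. Set $V=\eta a^2$.

Since $\int|b|^\alpha d\rho\le c_1^\alpha/(1-2^{-\alpha})$, we can fix $c_1$ so that $\int|\sigma_0b|^\alpha d\rho\le2^{-\alpha-1}$. For small $\delta_*$,
$$(J+1)\eta\le\tfrac14,\qquad4\eta\le\sqrt\delta,\qquad1\le V\le4^J,\qquad V/\delta\asymp\tau_\alpha^2.\tag{10}$$
The numbers $a$, $V$ and $1/\eta$ are bounded by powers of $\log p$.

Until Section 6.4.4, $X$ denotes an $n\times N$ matrix with i.i.d. $N(0,1/p)$ entries, and
$$U=X\xi+Z,\qquad\xi\sim\rho^{\otimes N},\qquad Z\sim N(0,I_n).$$
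Let $q$ be the density of $U$ given $X$, and put
$$\bar Z=\mathbb E[Z\mid X,U],\qquad S=\mathrm{Cov}(Z\mid X,U),\qquad D=\tfrac1p\,\mathrm{Tr}\,\mathrm{Cov}(\xi\mid X,U).$$
Then $\nabla\log q=-\bar Z$ and $\nabla^2\log q=S-I_n$.

We now choose $a$. For a bounded random vector $\Theta$, the standard formula for the derivative of the minimum mean squared error [PP09] states that
$$\frac d{ds}\,\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(\Theta\mid\sqrt s\,\Theta+Z)=-\mathbb E\,\|\mathrm{Cov}(\Theta\mid\sqrt s\,\Theta+Z)\|_F^2 .$$
The error itself is at most $n/s$. Apply the formula given $X$, with $\Theta=X\xi$ at $a=a_0$. Average over $X$ and integrate over $s\in[1/2,1]$. The conditional covariance of $Z$ is $s$ times that of $\Theta$, so some deterministic $a=\sqrt s\,a_0$ satisfies
$$\mathbb E\|S\|_F^2\le4n.\tag{11}$$
We fix this value of $a$.

#### 6.4.2 The score is small

We first show that the posterior of $\xi$ remains spread out.

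**Lemma 13.** $\mathbb P(D<V/500)\le1/p$.

*Proof.* Call $\xi$ *typical* if each level $l$ occurs $k_l\in[N\eta/2,2N\eta]$ times. This fails with probability at most $2(J+1)e^{-N\eta/8}$.

Given a typical $\xi$, we have $U\sim N(0,(1+\|\xi\|^2/p)I_n)$, with variance at most $4V$ per coordinate. Hence $\|U\|^2\le8Vn$ except with probability $e^{-cn}$. This ball has volume at most $(16\pi eV)^{n/2}$. Therefore, outside a further event of probability $e^{-n}$,
$$q(U)\ge e^{-n}(16\pi eV)^{-n/2}.\tag{12}$$

Fix a typical $\xi$. Write $\Delta=\|\xi-\xi'\|^2/p$ and $\Delta_0=NV/(16p)\in[V/112,V]$. A disagreement at a coordinate where $\xi$ has level $l$ contributes at least $a^24^{-l-1}$ to $\|\xi-\xi'\|^2$. So if $\Delta\le4^{-j}\Delta_0$ with $j\le J$, then $\xi'$ agrees with $\xi$ on at least half the coordinates of each level $l\le j$. By (10),
$$\rho^{\otimes N}\{\xi':\Delta\le4^{-j}\Delta_0\}\le\prod_{l\le j}2^{k_l}\eta^{k_l/2}\le(4\eta)^{(j+1)N\eta/4}\le e^{-7(j+1)n}.$$

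Let $\varphi$ be the $N(0,I_n)$ density. Averaging over $(X,Z)$ gives
$$\mathbb E\,\varphi(U-X\xi')=(2\pi(2+\Delta))^{-n/2}.$$
Split $\{\Delta\le\Delta_0\}$ into the shells $4^{-j-1}\Delta_0<\Delta\le4^{-j}\Delta_0$ for $j<J$, and the ball $\Delta\le4^{-J}\Delta_0$. On the $j$th piece, $2+\Delta\ge4^{-j-1}\Delta_0$. For the last piece this uses $V\le4^J$. Thus
$$\mathbb E\int_{\Delta\le\Delta_0}\varphi(U-X\xi')\,\rho^{\otimes N}(d\xi')\le(2\pi\Delta_0)^{-n/2}\sum_{j=0}^J(2e^{-7})^{(j+1)n}.$$

Now let $\xi'$ be a posterior draw. Dividing by the bound in (12), the probability that $\xi$ is typical, (12) holds and $\Delta\le\Delta_0$ is at most
$$2\big(2e^{-6}\sqrt{896e}\,\big)^n\le2e^{-n}.$$
Consequently $\mathbb P(\Delta\le\Delta_0)\le1/(2p)$.

Given $(X,U)$, the vectors $\xi,\xi'$ are i.i.d. and $\Delta$ has mean $2D$. If $D\le\Delta_0/4$, then $\Delta\le\Delta_0$ with conditional probability at least $1/2$. Since $V/500\le\Delta_0/4$, the lemma follows. ∎

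A Gaussian density with covariance $VI_n$ has squared score of order $n/V$. The next lemma gives the same upper bound for $q$.

**Lemma 14.** *For a universal constant $C_2$, we have $\mathbb P(\|\bar Z\|^2>C_2n/V)\le p^{-1/4+o(1)}$.*

*Proof.* Put $e=Z/\|Z\|$, and condition on $\xi$, $Z$ and $(I_n-ee^\top)X$. The remaining randomness is $x=X^\top e\sim N(0,I_N/p)$.

Let $\langle\cdot\rangle$ denote the average over a posterior draw $\xi'$. Set
$$u=\xi-\xi',\qquad \ell=e^\top(U-X\xi')=\|Z\|+x^\top u,$$
and
$$\bar u=\langle u\rangle,\qquad\bar\ell=\langle\ell\rangle=e^\top\bar Z,\qquad\varsigma^2=\langle(\ell-\bar\ell)^2\rangle\le\|S\|_F .$$
The unnormalized posterior weight depends on $x$ only through $\exp(-\ell^2/2)$. Hence
$$\nabla_x\langle F\rangle=\langle\nabla_xF\rangle-\langle(F-\langle F\rangle)\,\ell u\rangle .$$
The vectors $u$, $\bar u$ and $u-\bar u$ have norm at most $a\sqrt p$. It follows that
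$$\Big|\tfrac1p\,\mathrm{div}_x\bar u+D\bar\ell\Big|\le a^2\varsigma,\qquad\|\nabla_x\bar\ell\|\le a\sqrt p\,\big(1+\varsigma^2+\varsigma\|\bar Z\|\big).$$

Let $L=1500\sqrt n/V$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is zero below $L$, one above $2L$, and has $|\psi'|\le2/L$. Apply Gaussian integration by parts to the vector field $\psi(\bar\ell)\bar u$, and then remove the conditioning. Since $x^\top\bar u=\bar\ell-\|Z\|$, we obtain
$$\begin{aligned}\mathbb E\big[\psi(\bar\ell)\big((1+D)\bar\ell-\|Z\|\big)\big]&\le a^2\,\mathbb E\varsigma+\frac{2a^2}L\,\mathbb E\big(1+\varsigma^2+\varsigma\|\bar Z\|\big)\\&\lesssim a^2Vn^{1/4}.\end{aligned}$$
The last step uses $\mathbb E\varsigma^4\le4n$, from (11), and $\mathbb E\|\bar Z\|^2\le n$.

On the event $\{D\ge V/500,\ \|Z\|\le2\sqrt n\}$, the integrand on the left is at least $\sqrt n\,\psi(\bar\ell)$. The complement has probability at most $2/p$ by Lemma 13, and there the integrand is at least $-\|Z\|$. Hence $\mathbb P(\bar\ell>2L)\le p^{-1/4+o(1)}$. So, except with probability $p^{-1/4+o(1)}$,
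$$Z^\top\bar Z=\|Z\|\,\bar\ell\le6000\,n/V .$$

Finally, conditioning on $(X,U)$ gives
$$\mathbb E\big|Z^\top\bar Z-\|\bar Z\|^2\big|\le\mathbb E\big[\|S\|_F^{1/2}\|\bar Z\|\big]\lesssim n^{3/4}.$$
Markov's inequality at level $n/V$ completes the proof. ∎

#### 6.4.3 Smoothing along a line

**Lemma 15.** *There is a universal $C_3$ with the following property. Suppose $T^2\ge C_3\log p/V$, $\|\nu\|_1\le4$, and $\phi_\nu=0$ on $[-T,T]$. Then, for every fixed unit vector $\theta$,*
$$\mathbb E_X\|\nu_{[\theta]}*q\|_1\le p^{-1/4+o(1)}.$$

*Proof.* The law of $X$ is invariant under rotations of $\mathbb R^n$, so the expectation does not depend on $\theta$. We may take $\theta$ uniform on the sphere and independent of $(X,U)$. Define the functions
$$s=\partial_\theta\log q,\qquad\lambda=\|\nabla\log q\|^2/n,$$
and put $\lambda_0=C_2/V$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,\lambda_0]$ and zero beyond $2\lambda_0$, with $|\psi'|\le2/\lambda_0$.

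We approximate the $k$th directional derivative of $q$ by
$$F_k=\psi(\lambda)\,H_k(s;\lambda)\,q .$$
These functions lie in $W^{1,1}$, because $q$ is a finite Gaussian mixture. The Hermite identities
$$H_{k+1}=sH_k-k\lambda H_{k-1},\qquad\partial_sH_k=kH_{k-1},\qquad\partial_\lambda H_k=-\tbinom k2H_{k-2}$$
give $\partial_\theta F_k=F_{k+1}+qE_k$, where
$$E_k=k\psi H_{k-1}\,(\partial_\theta s+\lambda)+\Big(\psi'H_k-\tbinom k2\psi H_{k-2}\Big)\partial_\theta\lambda .$$

We bound these errors at the random point $U$. First,
$$\partial_\theta s+\lambda=\Big(\theta^\top S\theta-\frac{\mathrm{Tr}\,S}n\Big)+\frac{\mathbb E[\|Z\|^2\mid X,U]-n}n .$$
Given $S$, the first term has mean zero and variance at most $2\|S\|_F^2/n^2$. By (11), $\mathbb E(\partial_\theta s+\lambda)^2\lesssim1/n$.

Second, $\partial_\theta\lambda=-2\theta^\top(S-I_n)\bar Z/n$. Therefore
$$\mathbb E\big[(\partial_\theta\lambda)^2\mathbf 1\{\lambda\le2\lambda_0\}\big]\le\frac{8\lambda_0}{n^2}\,\mathbb E\|S-I_n\|_F^2\lesssim\frac{\lambda_0}n .$$

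Third, put $k_*=\lceil\log p\rceil$ and $M=4\sqrt{k_*\lambda_0}$. Given $(X,U)$, the variable $s$ has the law of $\sqrt{n\lambda}\,\theta_1$. Its even moments are at most those of $N(0,\lambda)$. Thus, on $\{\lambda\le2\lambda_0\}$,
$$\big(\mathbb E_\theta H_k(s;\lambda)^2\big)^{1/2}\le(2\sqrt{2k\lambda})^k\le M^k\qquad(k\le k_*).$$

By Cauchy–Schwarz, for $k\le k_*$,
$$\mathbb E\|F_k\|_1\le M^k,\qquad\mathbb E|E_k(U)|\lesssim\frac{M^{k+1}\sqrt{k_*}}{\lambda_0\sqrt n}.$$

Let $\mathsf N_k=\mathbb E\|\nu_{[\theta]}*F_k\|_1$. Lemma 12 yields
$$\mathsf N_k\le\frac\kappa T\big(\mathsf N_{k+1}+4\,\mathbb E|E_k(U)|\big).$$
Choose $C_3$ so that $T\ge e\kappa M$. Iterating up to $k_*$ gives
$$\mathsf N_0\le4e^{-k_*}+\frac{C\sqrt{k_*}}{\lambda_0\sqrt n}=p^{-1/2+o(1)}.$$
Lastly, $\mathbb E\|q-F_0\|_1\le\mathbb P(\lambda(U)>\lambda_0)\le p^{-1/4+o(1)}$ by Lemma 14. ∎

#### 6.4.4 Completing the proof

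Return to the full design. Let $g$ and $g'$ be the laws of $\gamma+\sigma_0\xi_1$, where $\xi_1\sim\rho$ is independent of $\gamma$, and $\gamma$ has law $h_0$ or $h_\pi$ respectively. Take
$$\omega=\max\big\{2B,\ C_4\sqrt{\delta\log p/V}\big\},\qquad T=\frac{\omega\sigma_0}{4\sqrt{2\delta}},$$
with $C_4$ large enough that $T^2\ge C_3\log p/V$.

Both priors belong to $\mathcal M_\alpha$, since $|b+b'|^\alpha\le2^\alpha(|b|^\alpha+|b'|^\alpha)$. By (4) and (10),
$$d(g,g')\ge\frac{\mathbb E\cos(\omega\sigma_0\xi_1)}\omega\ge\frac1{2\omega}\gtrsim1\wedge\frac{\tau_\alpha}{\sqrt{\log p}} .$$

It remains to bound the total variation distance. Apply (8) to $y/\sigma_0$, treating $X\xi+\varepsilon/\sigma_0$ as noise. For each $j$, choose six disjoint groups of $N$ columns that avoid column $j$. Since $\varepsilon/\sigma_0\sim N(0,6I_n)$, the noise law has a convolution factor $q_1*\dots*q_6$. Here the $q_i$ are independent copies of the random density $q$, and are independent of $x_j$. With $\mu=h_0-h_\pi$, the $j$th term of (8) is at most
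$$\|\mu_{[x_j/\sigma_0]}*q_1*\dots*q_6\|_1 .$$

Let $\nu$ be the unit mass at zero minus a de la Vallée Poussin kernel, chosen so that
$$\|\nu\|_1\le4,\qquad\phi_\nu=0\text{ on }[-T,T],\qquad\phi_\nu=1\text{ outside }[-2T,2T].$$
Put $\theta=x_j/\|x_j\|$. If $\|x_j\|^2\le2\delta$, then the dilation of $\mu$ by $\|x_j\|/\sigma_0$ has no spectrum in $[-2T,2T]$. Convolution with $\nu$ therefore leaves it unchanged. Inserting six copies of $\nu$ gives
$$\|\mu_{[x_j/\sigma_0]}*q_1*\dots*q_6\|_1\le2\prod_{i=1}^6\|\nu_{[\theta]}*q_i\|_1 .$$

Given $x_j$, the six factors are independent. By Lemma 15,
$$\mathrm{TV}(P_g,P_{g'})\le p\Big(\mathbb P(\|x_1\|^2>2\delta)+p^{-3/2+o(1)}\Big)\longrightarrow0 .$$
Le Cam's bound completes the proof of Theorem 8. ∎
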